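\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{\bf Positive Entropy Guarantees Parameter Identification by Adaptive Synchronization in Three-Dimensional Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf\large Abstract}

Parameter identification by adaptive synchronization can fail, even for a chaotic driving signal, when the functions multiplying the unknown parameters are exactly or approximately linearly dependent on the driving orbit. We determine how far chaos excludes this failure in three dimensions. The system is assumed to be analytic near a cube containing the orbit, globally Lipschitz, and fully observed without noise. The functions need only be linearly independent on the whole cube. If the signal has Kolmogorov--Sinai entropy at least $h\in(0,1/2]$, then their Gram matrix has no eigenvalue below $h^{C/h}$, and all parameters are identified from every initial state of the response system. If the initial coupling is strong enough, the convergence is exponential with rate at least $h^{C/h}$. No hypothesis of persistent excitation, mixing or attractor dimension is made. A family of quadratic systems shows that these uniform bounds are optimal up to the constant $C$. No such bounds hold in dimension four.

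\medskip
\noindent PACS: 05.45.Xt, 05.45.Tp.

\section{Introduction}

Two copies of a chaotic system can be locked together by a suitable coupling \cite{PC}. If the parameters of the second copy are allowed to evolve, synchronization becomes a method for measuring the parameters of the first \cite{Parlitz,Huang}. In its standard form, the method applies to a driving system
\begin{equation}\label{drive}
\dot x=F(x,p),\qquad F_i(x,p)=c_i(x)+\sum_{j=1}^{m_i}p_{ij}f_{ij}(x),
\end{equation}
and uses the response system
\begin{equation}\label{resp}
\dot y_i=F_i(y,q)-k_ie_i,\qquad \dot k_i=r_ie_i^2,\qquad \dot q_{ij}=-\delta_{ij}e_if_{ij}(y),
\end{equation}
where $e=y-x$ and $r_i,\delta_{ij}>0$. One hopes that $\theta=q-p$ tends to zero.

Lin and Ma \cite{LM} showed that this can fail. They isolated the relevant hypothesis, called [LIM]: for each $i$, the functions $f_{ij}$ are linearly independent on the limit set of the signal (see also \cite{Yu}). They also observed that approximate dependence is as harmful in practice as exact dependence, and they exhibited both kinds on four-dimensional chaotic attractors. Still, they suggested that chaos might help to make [LIM] true. This leaves the following question: ``Can chaos alone exclude exact and approximate dependence, and how fast does a given amount of chaos force the parameters to converge?''

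We answer it in dimension three, the dimension of the Lorenz, R\"ossler and Chen systems. Let $K\subset\R^3$ be a closed cube, let $U_a=\{z\in\mathbb C^3:\dist(z,K)\le a\}$, and let $p$ lie in a bounded set. We assume throughout

\medskip
\noindent[AN]: {\it the functions $c_i$ and $f_{ij}$ are globally Lipschitz on $\R^3$; for some $a>0$ they agree on $U_a\cap\R^3$ with bounded holomorphic functions on $U_a$; and for each $i$ the functions $f_{ij}$ are linearly independent on $K$.}
\medskip

\noindent The last requirement only says that the model has no redundant parameter. Polynomial models are included after a cut-off outside a larger cube. Let $\ell$ be a common Lipschitz constant of $F(\cdot,p)$ and the $f_{ij}$. Unless stated otherwise, positive constants $C,c$ depend only on $K$, $a$, $\ell$, the functions $f_{ij}$, and the bounds on $c_i$ and $p$.

Define the matrix $\Phi(x)$ by $(\Phi(x)\theta)_i=\sum_j\theta_{ij}f_{ij}(x)$. For an invariant probability measure $\mu$ on $K$, let $h(\mu)$ be its Kolmogorov--Sinai entropy. Approximate dependence is measured by the smallest eigenvalue of the Gram matrix,
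$$
\lambda(\mu)=\min_{|\theta|=1}\int|\Phi(x)\theta|^2\,d\mu(x).
$$
A signal $x(t)\in K$, $t\ge0$, is said to have {\it entropy at least $h$} if $h(\mu)\ge h$ for every weak limit $\mu$ of $t^{-1}\int_0^t\delta_{x(s)}\,ds$ as $t\to\infty$. Finally, the function $V=\frac12|e|^2+\frac12\sum\theta_{ij}^2/\delta_{ij}$ satisfies
\begin{equation}\label{Vdot}
\dot V=e\cdot\big[F(y,p)-F(x,p)\big]-\sum_ik_ie_i^2 .
\end{equation}
We call the coupling {\it strong} if all $k_i(0)\ge\ell+1$. In that case $\dot V\le-|e|^2$.

Under [AN], and for $0<h\le1/2$, we prove the following.
\begin{itemize}
\item[(i)] If $h(\mu)\ge h$, then $\lambda(\mu)\ge h^{C/h}$ (Theorem \ref{gram}).
\item[(ii)] A signal of entropy at least $h$ identifies all parameters. With strong coupling, the exponential rate is at least $h^{C/h}$, where $C$ also depends on $r_i$, $\delta_{ij}$ and a bound on the initial state of the response (Theorem \ref{rate}).
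\item[(iii)] Within one family of systems sharing the same constants, both quantities can be at most $h^{c/h}$, for every small $h$ (Proposition \ref{sharp}).
\end{itemize}

The classical route to exponential convergence is persistent excitation \cite{MN}. It generally fails on attractors that contain an equilibrium, such as the Lorenz attractor. Chaos has been used for identification by Tran and Ward \cite{TW} and, closest to the present work, by Shumaylov et al.\ \cite{Shum}. The latter prove that an analytic field on $\R^n$ is determined by its values on a chaotic attractor of Hausdorff dimension greater than $n-1$, and that least squares is then stable under exponential mixing. As they point out, such dimension bounds are rarely known. Gallo et al.\ \cite{Gallo} show experimentally that $\lambda(\mu)$ separates hard from easy regimes of equation recovery, and that it is not monotone in the intensity of chaos. Statements (i) and (iii) determine its worst case as a function of entropy, up to the constant in the exponent.

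That entropy should exclude an {\it exact} relation in $\R^3$ is suggested by the vanishing of entropy for flows on surfaces \cite{Young}. An approximate relation is harder to exclude. It only places the orbit near a surface, which may be singular and need not be invariant. We follow Yomdin's method of analytic reparametrization \cite{Yomdin} and Newhouse's idea of bounding entropy through the growth of submanifolds \cite{Newhouse}. Yomdin's method is known to bound the entropy near a single orbit \cite{Yomdin,BLY,BN}. The new ingredient is a bound near a whole surface (Proposition \ref{cover}).

Section 2 gives the example behind (iii). Section 3 explains why orbits near a surface have little complexity. Sections 4 and 5 derive (i) and (ii), and Section 6 concludes.

\section{An Example Showing Slow Identification under Chaos}

Let $n$ be a large integer and $\beta=e^{-n/4}$. Consider
\begin{equation}\label{ex}
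\begin{array}{l}
\dot x_1=-x_2+x_1x_3,\qquad \dot x_2=x_1+x_2x_3,\\[2pt]
\dot x_3=1-x_3^2-2(x_1^2+x_2^2)+\beta x_1+pP(x),
\end{array}
\end{equation}
where $P(x)=x_1(|x|^2-1)$. The only unknown parameter is $p$, and its true value is $0$. Take $K=[-2,2]^3$ and apply a fixed cut-off far from $K$. Then [AN] holds with constants independent of $n$. If $w>0$ solves
$$
\mathcal N(w):=w''-w+2w^3-\beta w^2\cos t=0,
$$
then $x=(w\cos t,\,w\sin t,\,w'/w)$ solves (\ref{ex}). We construct many such solutions by the Melnikov--Palmer method \cite{Palmer}, keeping track of $\beta$. All operators act from $C_b^2(\R)$ to $C_b(\R)$.

First, we find a single pulse. For $\beta=0$ there is the solution $u_0=\sech t$. Its linearization $L_0=\partial^2-1+6u_0^2$ is Fredholm of index zero. The kernel is spanned by $u_0'$, and the range consists of the functions orthogonal to $u_0'$. Hence $L_0$ is invertible on even functions. The implicit function theorem gives an even solution $u=u_0+\beta u_1+O(\beta^2)$, where $L_0u_1=u_0^2\cos t$. For large $|t|$ it satisfies $u''=b(t)u$ with $b\ge1/4$, so $|u|+|u'|\le Ce^{-|t|/2}$.

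The linearization at $u$ is $L=\partial^2-1+v$, with
$$
v=6u^2-2\beta u\cos t=6u_0^2+\beta(12u_0u_1-2u_0\cos t)+O(\beta^2).
$$
Differentiating $L_0u_1=u_0^2\cos t$ and pairing with $u_0'$ gives
$$
\int(12u_0u_1-2u_0\cos t)\,u_0'^2\,dt=\frac13\int u_0^3\cos t\,dt=\frac\pi3\sech\frac\pi2\ne0 .
$$
Lyapunov--Schmidt reduction therefore shows that $L$ is invertible, with $\|L^{-1}\|\le C/\beta$.

Secondly, we glue pulses. Choose $(t_j)_{j\in\mathbb Z}$ with $t_0=0$ and $t_{j+1}-t_j\in2\pi\{n,\dots,2n-1\}$. Put $\bar u=\sum_ju(\cdot-t_j)$, and let $v_j,L_j$ be the translates of $v,L$ by $t_j$. Products of different pulses sum to $O(e^{-\pi n})=O(\beta^{12})$. Hence
$$
\mathcal N(\bar u)=O(\beta^{12}),\qquad \mathcal N'(\bar u)=\partial^2-1+\sum_jv_j+O(\beta^{12}).
$$
Let $G=(\partial^2-1)^{-1}$. For $g\in C_b$ put $\xi_j=-L_j^{-1}(v_jGg)$. Since $\xi_j=-G\big(v_j(Gg+\xi_j)\big)$, this function and its first two derivatives are $O(\beta^{-1}\|g\|e^{-|t-t_j|/2})$. It follows that
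$$
\mathcal N'(\bar u)\Big(Gg+\sum_j\xi_j\Big)=g+O(\beta^{11}\|g\|).
$$
Thus $\mathcal N'(\bar u)$ has a right inverse $\mathcal R$ of norm at most $C/\beta$. The map $g\mapsto g-\mathcal N(\bar u+\mathcal Rg)$ is a contraction of the ball $\|g\|\le\beta^3$. Its fixed point gives a solution $w$ with
\begin{equation}\label{pulse}
(w,w')(t)=(u_0,u_0')(t-t_j)+O(\beta),
\end{equation}
where $t_j$ is the pulse time nearest to $t$.

Write $w''=b(t)w$, so that $|b|\le4$. Near the pulse times $w>0$. On the intervals between, $|w|\le1/3$ and $b>0$, so $w>0$ there too by the maximum principle. The function $x_3=w'/w$ solves $\dot x_3=b-x_3^2$ on all of $\R$, which forces $|x_3|\le2$. The orbit therefore lies in $K$. On it, $P=(w^4+w'^2-w^2)w^{-1}\cos t$. Since $u_0^4+u_0'^2-u_0^2=0$, (\ref{pulse}) gives
$$
|P|\le C\min\{w,\beta/w\}\le\eta:=C\sqrt\beta .
$$

Let $\Lambda$ be the closure of the union of these orbits. By (\ref{pulse}), the $n^j$ choices of the first $j$ gaps give orbits that are $\frac12$-separated before time $4\pi nj$. So the topological entropy of $\Lambda$ is at least $\log n/(4\pi n)$. The variational principle gives an ergodic measure $\mu$ on $\Lambda$ with
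$$
h(\mu)\ge\frac{\log n}{13n},\qquad \lambda(\mu)\le\eta^2\le Ce^{-n/4}.
$$

Thirdly, drive (\ref{resp}) by an orbit in $\Lambda$, with strong coupling and adaptation gain $\delta$. Start from $e(0)=0$ and $0<|\theta(0)|\le1/(2\ell)$. Since $V$ does not increase, $|\theta|\le1/(2\ell)$ at all times. Using $|P(y)|\le\eta+\ell|e|$, we obtain
$$
\frac{d}{dt}|e|\le-\frac12|e|+\eta|\theta|,\qquad |\dot\theta|\le\delta|e|(\eta+\ell|e|).
$$
In the cone $|e|\le4\eta|\theta|$ this gives $|\dot\theta|\le12\delta\eta^2|\theta|$. On the boundary of the cone, the derivative of $|e|-4\eta|\theta|$ is at most $(-\eta+48\delta\eta^3)|\theta|<0$. The solution thus stays in the cone, and $|\theta(t)|\ge|\theta(0)|e^{-12\delta\eta^2t}$.

Given a small $h$, take the largest $n$ with $\log n/(13n)\ge h$. Then $n\ge ch^{-1}\log(1/h)$, and we have proved the following.

\begin{prop}\label{sharp}
Fix the adaptation gain $\delta$. For every sufficiently small $h>0$, one of the systems (\ref{ex}) has an ergodic measure $\mu$ on $K$ with $h(\mu)\ge h$ and $\lambda(\mu)\le h^{c/h}$. For $\mu$-almost every initial point, the signal has entropy at least $h$, and every strongly coupled response with $e(0)=0$ and $|\theta(0)|\le1/(2\ell)$ satisfies
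$$
|\theta(t)|\ge|\theta(0)|\exp\big(-h^{c/h}\,t\big),\qquad t\ge0 .
$$
\end{prop}

\begin{remark}\label{four}
{\rm In dimension four, entropy gives no positive bound at all. As in the degenerate example of \cite{LM}, append $\dot x_4=-x_4$ to a chaotic system and start at $x_4=0$. A parameter multiplying $x_4$ then has no effect on the signal.}
\end{remark}

\section{The Mechanism Limiting Chaos near a Surface}

Let $\varphi_t$ be the flow of $X=F(\cdot,p)$. In this section and the next we rescale space and time by constants, so that $X$ and the $f_{ij}$ are holomorphic on $U_{10}$, with $|X|\le1/100$ and $\|DX\|\le1$. Then $\varphi_tz$ is defined for $z\in U_9$ and complex $|t|\le100$, and $|\varphi_tz-z|\le|t|/100$. By Gronwall's inequality, orbits separate by at most a factor $e^{|t|}$.

Let $T$ be a large integer and $\eps=e^{-AT}$, where the absolute constant $A\ge41$ is fixed in Step 2. Let $Q\ne0$ be a real polynomial of degree at most $D$, with $1\le D\le e^T$. Put
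$$
S=\{x\in U_1\cap\R^3:Q(x)=0\},\qquad
Z=\{x\in\R^3:\dist(\varphi_tx,S)\le\eps\ \text{ for }0\le t\le3T\}.
$$
The word {\it few} will mean at most $(DT)^\alpha$, for an absolute constant $\alpha$.

A {\it curve} is a holomorphic map $\sigma$ from the disc $|s|<2$ to $U_8$ that is real for real $s$. An interval $[s_0-\rho,s_0+\rho]\subset[-1,1]$ is {\it admissible} for $\sigma$ if $s\mapsto\varphi_t\sigma(s_0+\rho s)$ is a curve for every $t\in[0,T]$. Points count as intervals. The inequalities of Cauchy and Gronwall give a first source of admissible intervals:
\begin{equation}\label{trivial}
\begin{array}{c}
\text{if $|I|\le e^{-2T}$ and some $s\in I$ has $\varphi_t\sigma(s)\in U_2$ for $0\le t\le T$,}\\
\text{then $\bar I$ is admissible.}
\end{array}
\end{equation}
Our aim is to show that {\it few admissible intervals cover $\{s\in[-1,1]:\sigma(s)\in Z\}$.} We need four tools.

\medskip
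{\bf (a) Approximation.} By the Bernstein--Walsh--Siciak theorem \cite{Siciak}, a holomorphic function bounded by $M$ on a fixed neighborhood of a compact convex body in $\mathbb C^d$ is approximated on that body, within $CMe^{-ck}$, by a polynomial of degree $k$. Real functions have real approximants. We always take $k=T^2$ and have $M\le e^{40T}$. The error is then at most $e^{-T^{3/2}}$, and we call such errors {\it negligible}. Let $\Psi(z,\tau)$ be the approximant of $\varphi_\tau z$ on $U_2\times\{|\tau|\le3\}$.

\medskip
{\bf (b) Tame sets.} A semialgebraic set in a bounded number of variables is {\it tame} if it is described by few polynomials of degree at most $(DT)^\alpha$, with arbitrary real coefficients. A map is tame if its graph is. In a bounded number of variables, quantifier elimination and cylindrical decomposition have polynomial complexity \cite{BPR}. So a first-order formula of bounded length turns tame sets into tame sets, and a tame set has few connected components, all tame. In particular, the lexicographically least point in the fibers of a compact tame relation defines a {\it tame selection}. These operations will be nested only a bounded number of times.

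\medskip
{\bf (c) Partitions.} For an interval $I$, write $I^\kappa=\{z\in\mathbb C:\dist(z,I)\le\kappa|I|\}$. The following is a variant of Yomdin's analytic parametrization \cite{Yomdin}.

{\it Let few tame real functions be given on a tame subset of $[-(DT)^\alpha,(DT)^\alpha]$. Then this set is a disjoint union of few intervals $I$, each of which is either {\rm short}, meaning $|I|\le e^{-T^2}$, or {\rm regular}. Regular means that $|I|\le1/2$, that the functions extend holomorphically to $I^1$, and that
\begin{equation}\label{regular}
|w(z)-w(v)|\le\frac{|w(v)|}{100T}\qquad(z\in I^1,\ v\in I)
\end{equation}
whenever $w$ is one of the functions or one of their first derivatives.}

To prove this, cut the set at few points so that, on each remaining interval, each $w$ is analytic and satisfies an irreducible polynomial equation $R(v,w)=0$. Its degree is at most some $k$ polynomial in $DT$. Let $\Sigma$ consist of the cut points and the complex zeros of the leading coefficients, the discriminants, and those polynomials $R(\cdot,0)$ that are not identically zero. It has few elements.

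On a disc of radius $\rho$ centered in the set and avoiding $\Sigma$, each $w$ continues holomorphically. Either $w$ is constant, or it has no zero and takes each value at most $k$ times. In the second case the image of $\log w$ contains no disc of radius greater than $\pi k$. By Bloch's theorem, $|w'/w|\le Ck/\rho$ on the concentric disc of radius $\rho/2$. Hence (\ref{regular}) holds as soon as $\dist(I,\Sigma)\ge C'kT|I|$. It remains to cut at the half-integers, at the real parts $b$ of the points of $\Sigma$, and at the points $b\pm e^{-T^2}(1+1/(C'kT))^j$, $j\ge0$. Only few of these lie in the set, and the claim follows.

\medskip
{\bf (d) Shadowing.} {\it Suppose $\varphi_ty'\in U_b$ for $0\le t\le n$, where $b\le5$ and $n\le3T$. Suppose $y\in U_8$ and $|\varphi_\tau y-y'|\le e^{-4T}$, where the complex number $\tau$ is within $1/T$ of some $\tau_0\in[0,2]$. Then $\varphi_ty\in U_{b+1/T}$ for $\tau_0\le t\le n+\tau_0$, and $\varphi_ty\in U_{b+1}$ for $0\le t\le\tau_0$.}

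Indeed, $|\varphi_t\varphi_\tau y-\varphi_ty'|\le e^{-T}$ for $0\le t\le n$. Moreover $\varphi_{t+\tau_0}y=\varphi_{\tau_0-\tau}\varphi_t\varphi_\tau y$, and the speed is at most $1/100$.

\medskip
{\bf Step 1: slow orbits.} Expand $\varphi_tz=\sum_kb_k(z)t^k$. Then $b_0(z)=z$, $|b_k|\le1$ on $U_9$ for $k\ge1$, and $\frac d{dt}b_{k-1}(\varphi_tz)=kb_k(\varphi_tz)$. Let $N=\lceil10T/\log T\rceil$, so that $T^{N-1}<e^{10T}\le T^N$. Call $z\in U_3$ {\it $R$-slow} if $|b_k(z)|\le R^{-k}$ for $1\le k\le N$. Here $R\ge T$.

For such a point put $Y(t)=\sum_{k\le N}b_k(z)t^k$. On $|t|\le R/2$ we have $|Y-z|\le1$ and $|Y'-X(Y)|\le1$. The function $Y'-X(Y)$ vanishes to order $N$ at $0$. The Schwarz lemma, followed by Gronwall's inequality along rays, gives
\begin{equation}\label{taylor}
|\varphi_tz-Y(t)|\le e^{|t|}(2|t|/R)^N
\end{equation}
for complex $t$, as long as the right side is at most $1$. This has two consequences.

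First, the orbit of a $(T^2/2)$-slow point stays in $U_5$ for $0\le t\le T$.

Secondly, suppose $x\in Z$ and $z=\varphi_{t_0}x$ is $T^4$-slow for some $t_0\in[0,3T]$. Then the right side of (\ref{taylor}) is at most $T^{-2N}/2$ for $|t|\le4T$. Apply Cauchy's estimates around $-t_0$, with radius $T^4/4$ for $Y$ and radius $1$ for the error. We get $|b_k(x)|\le(4/T^4)^k+T^{-2N}/2$ for $k\ge1$, so $x$ is $T^2$-slow.

Now apply (c) on $[-1,1]$ to the approximants, on $|s|\le3/2$, of the coordinates of $b_k\circ\sigma$, $0\le k\le N$. Keep the intervals containing some $s$ for which $\sigma(s)$ lies in $Z$ and is $T^2$-slow. The short ones are admissible by (\ref{trivial}). On a regular one, (\ref{regular}) shows that every point of $\sigma(I^1)$ lies in $U_3$ and is $(T^2/2)$-slow. So it is admissible too.

It remains to treat the set $Z'$ of those $x\in Z$ for which no point $\varphi_tx$, $0\le t\le3T$, is $T^4$-slow.

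\medskip
{\bf Step 2: a cross-section.} We construct a compact tame set $\Gamma\subset S$ of dimension at most one such that
\begin{equation}\label{section}
\begin{array}{c}
\text{for $x\in Z'$, every unit interval in $[0,3T]$}\\
\text{contains a time $t$ with $\dist(\varphi_tx,\Gamma)\le2\eps$.}
\end{array}
\end{equation}

Consider the $3N$ functions $g$ that are coordinates of $T^{4k}b_k$, $0\le k<N$. They are bounded by $e^{40T}$ on $U_9$. Let $\tilde g$ denote their approximants on $U_2$. Take $y=\varphi_tx$ with $x\in Z'$ and $0\le t\le3T-1$. Let $k\in[1,N]$ be the least index with $|b_k(y)|>T^{-4k}$. Then some coordinate $g$ of $T^{4(k-1)}b_{k-1}$ satisfies
$$
|g(y)|\le T-1,\qquad \Big|\frac d{ds}g(\varphi_sy)\Big|_{s=0}\ge\frac{T^{-4}}{\sqrt3}.
$$
By Markov's inequality, the derivative of a polynomial of degree $T^2$ on $[0,1]$ is at most $T^4$ times its oscillation. Apply this to the approximant of $s\mapsto g(\varphi_sy)$ on $|s|\le3$. It follows that the values $g(\varphi_sy)$, $0\le s\le1$, cover an interval $H\subset[-T,T]$ of length $T^{-8}/4$.

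Let $\pi$ be a tame selection of a nearest point of $S$. Then $|\pi\Psi(y,s)-\varphi_sy|\le2\eps$ for $0\le s\le1$. The function $G(s)=\tilde g(\pi\Psi(y,s))$ therefore satisfies
$$
|G(s)-g(\varphi_sy)|\le\eps':=3e^{40T}\eps .
$$
It is tame, so it has at most $(DT)^{\alpha_1}$ discontinuities, with $\alpha_1$ independent of $y$ and $A$. Put $\alpha_2=\alpha_1+10$ and $A=41+2\alpha_2$. Since $DT\le e^{2T}$, we have $2\eps'<(DT)^{-\alpha_2}$.

Choose a grid of levels $l$ across $[-T,T]$, with gaps between $(DT)^{-\alpha_2}$ and $2(DT)^{-\alpha_2}$. Avoid the finitely many values for which some set $S\cap\{\tilde g=l\}$ has dimension two. Let $\Gamma$ be the union of the sets $S\cap\{\tilde g=l\}$ over all $g$ and all levels.

If a level $l$ lies in the middle half of $H$, then $G-l$ takes both signs. If it has no zero, its sign changes at a discontinuity $s_*$ of $G$, and then $|g(\varphi_{s_*}y)-l|\le\eps'$. Each discontinuity accounts for at most one level in this way. The middle half of $H$ contains more than $(DT)^{\alpha_1}$ levels, so $G$ attains one of them. This proves (\ref{section}).

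Split $\Gamma$ into few points and arcs, each arc being a graph over a coordinate axis with slopes at most $1$. Parametrize the closure of each arc by twice that coordinate. Translate the parameter sets so that consecutive ones are at distance $T$. This gives a compact tame set $J\subset[0,(DT)^\alpha]$ and a tame $1$-Lipschitz surjection $\gamma:J\to\Gamma$.

\medskip
{\bf Step 3: following the section backwards.} Put $\kappa_n=(1-1/T)^n$ and $\eps_n=3\cdot100^n\eps$. For $n\le3T$ we have $\kappa_n\ge1/64$ and $100\eps_n\le e^{-4T}$. Call an interval $I\subset J$ {\it $n$-good} if $\gamma|_I$ extends holomorphically to $I^{\kappa_n}$ and
$$
\varphi_t\gamma(z)\in U_{2+n/T}\qquad(z\in I^{\kappa_n},\ 0\le t\le n).
$$
For a point, only the displayed condition is required. Subintervals of $n$-good intervals are $n$-good. We construct families $\mathcal I_n$, $0\le n\le3T$, of disjoint $n$-good intervals.

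To obtain $\mathcal I_0$, apply (c) to the coordinates of $\gamma$. Keep the regular intervals, and one point from each short interval.

Given $\mathcal I_{n-1}$, consider the compact tame relation
\begin{equation}\label{relation}
\big\{(v,u,\tau)\in J\times J\times[1,2]:\ |\Psi(\gamma(u),\tau)-\gamma(v)|\le10\eps_{n-1}\big\}.
\end{equation}
Take a tame selection $v\mapsto(u(v),\tau(v))$ on its projection. Apply (c) to $u$, $\tau$, and the coordinates of $\gamma$, of $\gamma\circ u$, and of
$$
d(v)=\Psi(\gamma(u(v)),\tau(v))-\gamma(v).
$$
The relation (\ref{relation}) depends on $n$ only through one coefficient. So the partition has at most $(DT)^\alpha$ intervals, with $\alpha$ independent of $n$. Intersect them with the members of $\mathcal I_{n-1}$. Each family consists of disjoint intervals, so there are at most $\#\mathcal I_{n-1}+(DT)^\alpha$ nonempty pieces $I$. Each piece is short or regular. For a short piece, choose $v_I\in I$ and keep the point $u(v_I)$. For any other piece, keep $u(I)$.

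We check that the sets kept are $n$-good. For a point this follows from (d) with real $\tau\ge1$; note that an orbit starting in $U_{3/2}$ stays in $U_2$ up to time $2$. Now let $I$ be regular with $u$ nonconstant. By (\ref{regular}), $u'$ is constant on the convex set $I^1$ up to a relative error $1/(100T)$. Hence $u$ is injective there, and
$$
u(I^{\kappa_{n-1}})\supset u(I)^{\kappa_n}.
$$
Thus $(\gamma\circ u)\circ u^{-1}$ extends $\gamma$ to $u(I)^{\kappa_n}$. For $z\in I^{\kappa_{n-1}}$, (\ref{regular}) gives $(\gamma\circ u)(z)\in U_{3/2}$, $|d(z)|\le20\eps_{n-1}$ and $\dist(\tau(z),[1,2])\le1/T$. The formula for $d$ persists by analytic continuation. So (d) applies with $y=(\gamma\circ u)(z)$ and $y'=\gamma(z)$, and $u(I)$ is $n$-good.

Finally, pass to a minimal subfamily with the same union, and trim the overlaps from left to right. This does not increase the number of intervals, and it defines $\mathcal I_n$. The essential point is that the count grows {\it additively}:
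$$
\#\mathcal I_n\le\#\mathcal I_{n-1}+(DT)^\alpha .
$$
All the families together therefore contain few intervals.

These families track the orbits of $Z'$. Let $x\in Z'$ and $2\le t\le3T$, and suppose $|\varphi_tx-\gamma(v)|\le\eps_{n-1}$ with $v\in\bigcup\mathcal I_{n-1}$. By (\ref{section}) there are $t'\in[t-2,t-1]$ and $\hat u\in J$ with $|\varphi_{t'}x-\gamma(\hat u)|\le2\eps$. Then $(v,\hat u,t-t')$ belongs to (\ref{relation}), so $v$ lies in one of the pieces $I$. Put $v_*=v_I$ if $I$ is short, and $v_*=v$ otherwise. Then $\varphi_{\tau(v_*)}\gamma(u(v_*))$ is within $12\eps_{n-1}$ of $\varphi_tx$. Flowing backwards gives
$$
|\varphi_{t-\tau(v_*)}x-\gamma(u(v_*))|\le12e^2\eps_{n-1}\le\eps_n,\qquad u(v_*)\in\textstyle\bigcup\mathcal I_n .
$$
By (\ref{section}), this process can be started in $\mathcal I_0$ at a time in $[3T-1,3T]$. Stop when the time falls below $2$. Each step takes between $1$ and $2$ time units. Hence, for every $x\in Z'$,
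\begin{equation}\label{track}
|\varphi_\tau x-\gamma(v)|\le\eps_{3T}\quad\text{for some }\tau\in[0,2],\ T\le n\le3T,\ v\in\textstyle\bigcup\mathcal I_n .
\end{equation}

\medskip
{\bf Step 4: return to the curve.} Let $\Theta(s,\tau)$ be the approximant of $\varphi_\tau\sigma(s)$ on $\{|s|\le3/2\}\times\{|\tau|\le3\}$. Fix $I\in\mathcal I_n$ with $T\le n\le3T$, and let $v_0$ be its left endpoint. Consider the compact tame relation
$$
\big\{(s,w,\tau)\in[-1,1]\times[0,1]\times[0,2]:\ |\Theta(s,\tau)-\gamma(v_0+|I|w)|\le2\eps_{3T}\big\}.
$$
Take a tame selection $s\mapsto(w(s),\tau(s))$. Apply (c) to $w$, $\tau$ and the coordinates of the difference appearing in the relation.

Let $I'$ be a regular interval and $z\in(I')^1$. By (\ref{regular}), the point $v_0+|I|w(z)$ lies in $I^{\kappa_n}$, the difference is at most $4\eps_{3T}$, and $\dist(\tau(z),[0,2])\le1/T$. By (d), $\varphi_t\sigma(z)\in U_6$ for $0\le t\le T$. So the closure of $I'$ is admissible. The short intervals meeting $\sigma^{-1}(Z')$ are admissible by (\ref{trivial}). By (\ref{track}), the intervals obtained from the few choices of $I$ cover $[-1,1]\cap\sigma^{-1}(Z')$. Together with Step 1, this proves the following.

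\begin{prop}\label{cover}
There are absolute constants $A,\alpha$ and a number $T_0=T_0(K)$ with the following property. Under the normalization of this section, let $T\ge T_0$ and $1\le D\le e^T$, and let $Q\ne0$ be a real polynomial of degree at most $D$. Then, for every curve $\sigma$, the set $\{s\in[-1,1]:\sigma(s)\in Z\}$ is covered by at most $(DT)^\alpha$ admissible intervals.
\end{prop}

\section{Linear Independence from Entropy}

Let $K_\infty$ be the compact set of points whose forward orbits stay in $K$. For $x\in K_\infty$ put
$$
\lambda_W(x)=\min_{|\theta|=1}\int_0^W|\Phi(\varphi_tx)\theta|^2\,dt,\qquad
E_T=\{x\in K_\infty:\lambda_{2T^2}(x)>e^{-BT}\}.
$$
We show that, {\it for suitable constants $B$ and $C_1$, all large $T$ and every invariant probability measure $\mu$ on $K$,}
\begin{equation}\label{main}
h(\mu)\le C_1\frac{\log T}{T}+C_1\,\mu(E_T).
\end{equation}

First, we place the orbits starting outside $E_T$ near surfaces. Call $g=\sum_j\theta_jf_{ij}$, with $i$ fixed and $|\theta|=1$, a {\it unit combination}. By [AN], no unit combination has zero Taylor series at a point of $K$. By compactness, there is an order $\nu$ at which all these Taylor polynomials have norm at least $c$. Taylor's formula then gives $\sup_{|y-x|\le\rho}|g(y)|\ge c\rho^\nu$ for $x\in K$ and small $\rho$, where $y$ is real. Put $\eta=\eps^{\nu+1}$. For large $T$, every unit combination reaches modulus $2\eta$ within distance $\eps/2$ of every point of $K$.

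Take $B=3A(\nu+1)+3$ and $x\in K_\infty\setminus E_T$. The Gram matrix is block diagonal, so some unit combination satisfies $\int_0^{2T^2}g(\varphi_tx)^2dt\le e^{-BT}$. Since $g(\varphi_tx)$ is uniformly Lipschitz in $t$, we get $|g(\varphi_tx)|\le Ce^{-BT/3}\le\eta/4$ on $[0,2T^2]$. Replace $g$ by a nearby member of a fixed net of at most $e^{CT}$ unit combinations, keeping the bound $\eta/2$. Let $\tilde g$ be its approximant on $U_2$, and let $S_g$ be the set $S$ associated with $Q=\tilde g^2-\eta^2$. This polynomial is nonzero and has degree at most $D=2T^2$. The intermediate value theorem gives
\begin{equation}\label{near}
\dist(\varphi_tx,S_g)\le\eps/2\qquad(0\le t\le2T^2).
\end{equation}

Secondly, we reduce entropy to curves. By ergodic decomposition it suffices to prove (\ref{main}) for ergodic $\mu$ with $h(\mu)>0$. After changing $X$ away from $K$, we may regard the flow as a smooth flow on a torus. Ruelle's inequality \cite{Ruelle}, applied to $\varphi_{-1}$, shows that $\mu$ has a negative Lyapunov exponent. By Pesin's stable manifold theorem (see \cite{Ruelle}), almost every $x$ lies on a $C^1$ arc, tangent to a contracting direction, whose points $y$ satisfy $|\varphi_ty-\varphi_tx|\le C(x)|y-x|$ for $t\ge0$. The vector $X(x)$ is nonzero and has exponent zero, so it is not tangent to this arc.

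Given $\rho>0$, shorten the arc and flow it for a short time. This produces a two-dimensional $C^1$ disc whose orbits stay within $\rho$ of the orbit of $x$ for all $t\ge0$. Such a disc meets an axis-parallel segment of length $2$ with rational midpoint in $U_1$. There are countably many of these segments, and each is a curve when parametrized linearly by $[-1,1]$.

Let $B_t(x,\rho)$ be the set of $y$ with $|\varphi_jy-\varphi_jx|\le\rho$ at all integer times $0\le j\le t$. The Brin--Katok theorem \cite{BK} states that
$$
h(x)=\lim_{\rho\to0}\liminf_{t\to\infty}-\frac1t\log\mu(B_t(x,\rho))
$$
has integral $h(\mu)$. By Birkhoff's theorem, the frequency $\omega(x)$ with which the points $\varphi_{jT^2}x$ visit $E_T$ exists almost everywhere and has integral $\mu(E_T)$. It is therefore enough to prove $h(x)\le C_1\log T/T+C_1\omega(x)$ almost everywhere.

Suppose this fails. Then there are numbers $h',\omega'$ with $h'>C_1\log T/T+C_1\omega'$, a radius $\rho<\eps/2$, an integer $n_0$, a segment $\sigma$, and a set $\mathcal Y\subset K_\infty$ of positive outer measure, such that for all $x\in\mathcal Y$ and $n\ge n_0$:
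\begin{itemize}
\item $\mu(B_{nT^2}(x,3\rho))\le e^{-h'nT^2}$;
\item at most $\omega'n$ of the points $\varphi_{jT^2}x$, $0\le j<n$, lie in $E_T$;
\item some $s_x\in[-1,1]$ satisfies $|\varphi_t\sigma(s_x)-\varphi_tx|\le\rho$ for all $t\ge0$.
\end{itemize}

Thirdly, we count. Divide $[0,nT^2]$ into $n$ windows of length $T^2$, and each window into $T$ blocks of length $T$. For $x\in\mathcal Y$, label the $j$th window by the symbol $*$ if $\varphi_{jT^2}x\in E_T$. Otherwise label it by a member $g$ of the net for which $\varphi_{jT^2}x$ satisfies (\ref{near}). There are at most $e^{CTn}$ label sequences.

Fix one sequence, and cover the corresponding parameters $s_x$ block by block. At the start of a block, each current interval is rescaled to $[-1,1]$, and its image under the flow is a curve. If the window has label $g$, the points corresponding to the $s_x$ lie in the set $Z$ of $S_g$, because $\rho<\eps/2$ and $T^2+3T\le2T^2$. By Proposition \ref{cover}, each interval is replaced by at most $(2T^3)^\alpha$ admissible ones. If the label is $*$, then $e^{3T}$ intervals suffice by (\ref{trivial}). Summing over label sequences, the number of final intervals is at most
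$$
M_n=\exp\big(n(CT\log T+3\omega'T^2)\big).
$$
On each final interval, rescaled to $[-1,1]$, all the maps $\varphi_t\sigma$ with $0\le t\le nT^2$ are curves. They are thus uniformly Lipschitz, by Cauchy's estimate. Consequently $\mathcal Y$ is covered by $CM_n/\rho$ sets $B_{nT^2}(x,3\rho)$ with $x\in\mathcal Y$. Its outer measure is at most $C\rho^{-1}M_ne^{-h'nT^2}$. If $C_1$ is large, this tends to zero as $n\to\infty$. This contradiction proves (\ref{main}).

Now let $h(\mu)\ge h$ with $0<h\le1/2$. Take $T=\lceil C_2h^{-1}\log(1/h)\rceil$ with $C_2$ large. The first term in (\ref{main}) is at most $h/2$, so $\mu(E_T)\ge h/(2C_1)$. By invariance,
$$
\lambda(\mu)\ge\frac1{2T^2}\int\lambda_{2T^2}\,d\mu\ge\frac{h\,e^{-BT}}{4C_1T^2}\ge h^{C/h}.
$$
Undoing the rescaling only changes the constants. In the original units we obtain the following.

\begin{theorem}\label{gram}
Assume [AN] in $\R^3$. There is a constant $C$ such that, for every $h\in(0,1/2]$, there is a time $W\in[1,h^{-C}]$ with the following property. Every invariant probability measure $\mu$ on $K$ with $h(\mu)\ge h$ satisfies
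$$
\lambda(\mu)\ge h^{C/h}\qquad\text{and}\qquad\mu\{x\in K_\infty:\lambda_W(x)>h^{C/h}\}\ge h/C .
$$
In particular, [LIM] holds on every limit set in $K$ of positive topological entropy.
\end{theorem}

The last sentence uses the variational principle.

\begin{remark}
{\rm The same count, with a single surface and no labels, gives a geometric statement. Suppose an invariant measure $\mu$ on $K$ is supported within a sufficiently small distance $\rho$ of a real algebraic surface of degree $D$. Then
$$
h(\mu)\le C\,\frac{\log D+\log\log(1/\rho)}{\log(1/\rho)} .
$$
To see this, take $T=\lfloor A^{-1}\log(1/(2\rho))\rfloor$. If $D>e^T$, the bound is immediate because $h(\mu)\le C$.}
\end{remark}

\section{Parameter Identification without Persistent Excitation}

We return to the original units. Let the signal $x(t)\in K$ have entropy at least $h\in(0,1/2]$. In this section, constants may also depend on $r_i$, $\delta_{ij}$ and a bound on the initial state of (\ref{resp}).

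As in \cite{LM}, equation (\ref{Vdot}) shows that the derivative of $V+\sum_i(k_i-\ell-1)^2/(2r_i)$ is at most $-|e|^2$. Hence $e$, $\theta$ and the $k_i$ are bounded, and $e$ is square integrable. Since $\dot e$ is bounded, $e\to0$. The $k_i$ are monotone, so they converge. Therefore $V$ converges too.

Take $W$ and $\lambda_*=h^{C/h}$ from Theorem \ref{gram}, and let $E=\{\lambda_W>\lambda_*\}$. This set is open in $K_\infty$. Every weak limit of the time averages of the signal gives it measure at least $ch$. Thus
\begin{equation}\label{density}
\liminf_{t\to\infty}\frac1t\,\big|\{s\in[0,t]:x(s)\in E\}\big|\ge ch .
\end{equation}

Suppose $x(t_0)\in E$. Let $\bar e$ and $\bar v$ be the maxima of $|e|$ and $\sqrt V$ on $[t_0,t_0+W]$. The error equations give $\dot e=\Phi(x)\theta+O(|e|)$ and $\dot\theta=O(|e|)$. Hence, on this window,
$$
\frac d{dt}\big(e\cdot\Phi(x)\theta\big)=|\Phi(x)\theta|^2+O(\bar e\bar v),
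\qquad\text{so}\qquad
\int_{t_0}^{t_0+W}|\Phi(x)\theta|^2dt\le CW\bar e\bar v .
$$
Also $|\theta(t)-\theta(t_0)|\le CW\bar e$ and $\bar e\le\sqrt2\,\bar v$. The definition of $E$ now gives $\lambda_*|\theta(t_0)|^2\le CW^3\bar e\bar v$. Adding the contribution of $e(t_0)$, we get
\begin{equation}\label{window}
\lambda_*V(t_0)\le CW^3\,\bar e\,\bar v .
\end{equation}
By (\ref{density}), this holds for arbitrarily large $t_0$. Since $e\to0$ and $V$ converges, we conclude that $V\to0$.

Now let the coupling be strong. Then $\dot V\le-|e|^2$, so $\bar v^2=V(t_0)$. We may assume that $V$ never vanishes. By (\ref{window}), $\bar e\ge c\lambda_*W^{-3}\bar v$. Since $|\dot e|\le C\bar v$ on the window and $W\ge1$,
$$
\int_{t_0}^{t_0+W}|e|^2dt\ge c\,\bar e^3/\bar v\ge\chi V(t_0),\qquad \chi=c\lambda_*^3W^{-9}.
$$
Thus $\log V(s)-\log V(s+W)$ is always nonnegative, and it is at least $\chi$ when $x(s)\in E$. Integration over $s\in[0,t]$ gives
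$$
W\log\frac{V(0)}{V(t+W)}\ge\chi\,\big|\{s\in[0,t]:x(s)\in E\}\big| .
$$
By (\ref{density}), $V$ decays at an exponential rate of at least $ch\chi/W$. After enlarging $C$, this is at least $2h^{C/h}$. We have proved the main result.

\begin{theorem}\label{rate}
Assume [AN] in $\R^3$, and let the driving signal stay in $K$ and have entropy at least $h\in(0,1/2]$. Then $y(t)-x(t)\to0$ and $q(t)\to p$ for every initial state of (\ref{resp}). If moreover $k_i(0)\ge\ell+1$ for all $i$, then
$$
\limsup_{t\to\infty}\frac1t\log\big(|y(t)-x(t)|+|q(t)-p|\big)\le-h^{C/h}.
$$
The constant $C$ depends only on the data listed after [AN], on $r_i$ and $\delta_{ij}$, and on a bound for the initial state of the response.
\end{theorem}

\begin{remark}
{\rm By Proposition \ref{sharp}, the constant $C$ in the lower bounds $h^{C/h}$ for $\lambda(\mu)$ and for the rate cannot be replaced by a function of $h$ tending to zero. This is sharpness over a class of systems with common bounds. A particular system may do much better.}
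\end{remark}

\begin{remark}
{\rm The classical Lorenz attractor carries a physical measure of positive entropy, whose basin has full Lebesgue measure near the attractor \cite{Tucker,APPV}. So, under strong coupling, almost every nearby signal identifies exponentially the parameters of any model satisfying [AN] that contains the Lorenz field. An example is the model made of all monomials up to a given degree $d\ge2$, cut off far from the attractor. Persistent excitation fails for this model, because typical orbits spend arbitrarily long times near the origin.}
\end{remark}

\section{Conclusion}

For fully observed three-dimensional analytic systems satisfying [AN], positive entropy implies the hypothesis [LIM] of Lin and Ma, and it also limits approximate linear dependence. At entropy $h$, the worst case of the smallest Gram eigenvalue is $\exp\big(-\Theta(h^{-1}\log h^{-1})\big)$ as $h\to0$. Under strong coupling, the worst case of the identification rate obeys the same law. Complete failure under chaos, as found in \cite{LM}, therefore requires a fourth dimension in this class of models. The constants obtained here are not explicit, and noise, partial observation and time delay are not treated.

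\end{document}
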